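# On Differentiable Exact Penalty Functions for Problems with Irregular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinante and Pintos showed that, for suitable parameters $\epsilon,\alpha$, the stationary points of a differentiable penalty function in a compact set are Kuhn–Tucker points, provided that the active constraint gradients are linearly independent. We obtain this conclusion for the same function with no constraint qualification. The constraints are assumed analytic (or $C^2$ and subanalytic), and the graph of the gradient of the $C^2$ objective must avoid a fixed set of dimension at most $n-1$. Almost every linear perturbation of any objective meets this requirement. It suffices that $\alpha$ and $\epsilon/\alpha^{2k-1}$ be small, where $k$ is a Łojasiewicz exponent of the constraints. For convex $C^2$ subanalytic problems having a Kuhn–Tucker point, no objective has to be excluded. Examples show that the dimension $n-1$ and the exponent $2k-1$ cannot be lowered in general.

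**Key Words.** Nonlinear programming, exact penalty functions, augmented Lagrangians, degenerate constraints, Łojasiewicz inequality.

## 1. Introduction

A differentiable exact penalty function replaces a constrained problem by a single smooth unconstrained one. Since descent methods can only be expected to find stationary points, it matters that all such points satisfy the Kuhn–Tucker (K–T) conditions. For the problem

$$\text{(P)}\qquad \min f(x),\quad\text{subject to } g(x)\le 0,$$

with $f:R^n\to R$ and $g:R^n\to R^m$ of class $C^2$, Vinante and Pintos (Ref. 1) examined a function $V(x,\lambda,\epsilon,\alpha)$ of the type introduced by Di Pillo and Grippo (Refs. 2–3; see also Bertsekas, Ref. 4). Their main result, Theorem 3.2, concerns a compact set $X\times T$ in which every feasible $x$ is *regular*, that is, has linearly independent active gradients. If $\alpha$ and $\epsilon/\alpha$ are small, all stationary points of $V$ in this set are K–T points.

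Later work changed the function in order to allow unbounded multipliers (Ref. 5), to relax the assumptions at infeasible points (Ref. 6), or to treat conic and large-scale problems (Refs. 7–8). These results retain linear independence, or its conic analog, at least at the solutions. Huyer and Neumaier (Ref. 9) need less, but their function is smooth only where an auxiliary variable is positive, and this variable vanishes at the solutions. The closest work on irregular problems known to us is that of Izmailov, Solodov, and Uskov (Ref. 10), who analyze the equality constrained version of $V$ near a noncritical multiplier.

Here we leave $V$ unchanged and remove the regularity assumption on the whole compact set.

(i) For $C^2$ subanalytic constraints, the conclusion of Ref. 1 holds without any constraint qualification, for all $C^2$ objectives outside a thin exceptional family. The ratio $\epsilon/\alpha$ is replaced by $\epsilon/\alpha^{2k-1}$, with $k=1$ in the regular case. This is our main result, Theorem 3.1.

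(ii) For convex $C^2$ subanalytic problems with a K–T point, there are no exceptional objectives, and the original rule for the parameters suffices (Theorem 3.2).

(iii) For general $C^2$ data, regularity can be replaced by an error bound together with conditions on the multipliers at the irregular points (Theorem 3.3). This contains the theorem of Ref. 1.

The use of linear perturbations to obtain generic statements comes from Spingarn and Rockafellar (Ref. 11); see Drusvyatskiy, Ioffe, and Lewis (Ref. 12) for the semialgebraic theory. Perturbing the constraints, as in Ref. 11, restores regularity. We keep the constraints fixed, so that every feasible point may be irregular. Redundant constraints, equations written as two inequalities, and complementarity constraints are all admitted.

## 2. Penalty Function and Preliminaries

Let $L=f+\lambda^Tg$, $r=\nabla_xL$, $H=\nabla^2_{xx}L$, and let $A=\nabla g$ be the matrix with columns $a_j=\nabla g_j$. Writing $d_j$ for the squared slack variables in formula (3) of Ref. 1, we have

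$$V=\min_{d\ge0}\Big\{L+\lambda^Td+\|g+d\|^2/\epsilon+\alpha\|r\|^2+4\alpha\sum_j\lambda_j^2d_j\Big\},\qquad \epsilon,\alpha>0.\tag{1}$$

The minimum is attained at

$$d_j=\max(0,-g_j-\epsilon\mu_j/2),\qquad \mu_j=\lambda_j(1+4\alpha\lambda_j).$$

Thus $V=L+\alpha\|r\|^2+(\|g\|^2-\|d\|^2)/\epsilon$, which is $C^1$ in $(x,\lambda,\epsilon,\alpha)$. Put

$$s=\epsilon/\alpha,\qquad h=g+d,\qquad u=2h/\epsilon,\qquad w=\lambda+u,\qquad \pi=\mu+u,$$

$$E=\|h\|^2/\epsilon=\alpha s\|u\|^2/4,\qquad G=\alpha\|r\|^2+4\alpha\sum_j\lambda_j^2d_j .$$

Then

$$\pi\ge0,\qquad \pi_jd_j=0,\qquad w_j=\pi_j-4\alpha\lambda_j^2,\qquad u^Th=2E.\tag{2}$$

The equations $\nabla_xV=0$ and $\nabla_\lambda V=0$ become

$$(I+2\alpha H)r+Au=0,\quad\text{or equivalently}\quad \nabla f+Aw=-2\alpha Hr,\tag{3}$$

$$a_j^Tr=-su_j/4-4\lambda_jd_j,\qquad j=1,\dots,m.\tag{4}$$

Multiply (4) by $u_j$, sum over $j$, and use (3) and $u_jd_j=-\mu_jd_j$. At every stationary point, this gives

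$$E=\alpha r^T(I+2\alpha H)r+4\alpha\sum_j\lambda_j\mu_jd_j.\tag{5}$$

A set or function is called *definable* if it is globally subanalytic. A $C^2$ function on $R^n$ is called *tame* if its restriction to every ball is definable. Analytic functions and $C^2$ semialgebraic functions are tame. We use the following standard facts (Ref. 13).

**(D1)** Sets obtained from definable sets by first-order formulas are definable. A definable family of nonempty sets has a definable selection.

**(D2)** A definable set is a finite union of $C^1$ manifolds, and its dimension is the largest of their dimensions. If its interior is empty, it is nowhere dense. A definable function on an open set is $C^1$ outside a closed nowhere dense set.

**(D3)** Let $F$ be definable on $U\times(0,t_1)$, where $U$ is an open ball. There are an open ball $U'\subset U$ and $t_0>0$ such that $F$ is $C^1$ and has constant sign, possibly zero, on $U'\times(0,t_0)$.

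**(D4)** A definable function $F(t)$ is $C^1$ for small $t>0$. Either it vanishes there, or $F\sim ct^q$ and $tF'/F\to q$ as $t\downarrow0$, with $c\ne0$ and $q$ rational.

Let $g_+$ be the positive part of $g$. If $g$ is tame and $X$ is compact, the Łojasiewicz gradient inequality for $C^1$ subanalytic functions (Ref. 14), applied to $\|g_+\|^2$, gives $c,\eta>0$ and a rational $k\ge1$ such that

$$\|A(x)g_+(x)\|\ge c\|g_+(x)\|^{2-1/k},\qquad x\in X,\quad \|g_+(x)\|\le\eta.\tag{6}$$

For any $C^2$ constraints, (6) holds with $k=1$ near a feasible point at which there is a *local error bound*

$$\operatorname{dist}(x,\{g\le0\})\le\kappa\|g_+(x)\|.$$

Indeed, if $z$ is a feasible point nearest to $x$, Taylor's formula gives $g_+^TA^T(x-z)\ge\|g_+\|^2-O(\|g_+\|^3)$, while $\|x-z\|\le\kappa\|g_+\|$. Such a bound holds for affine constraints and under the Mangasarian–Fromovitz condition, hence at regular points.

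## 3. Stationary Points of V and K–T Points

Every K–T point is stationary for $V$, with no regularity assumption (Ref. 1, Theorem 3.1). The converse requires three lemmas.

Call a stationary point *false* if it is not a K–T point. A *false family* consists of false stationary points $(x,\lambda)$, their parameters $\epsilon,\alpha$, and numbers $R\ge1$, indexed by a sequence or by $t\downarrow0$, such that

$$x\to\bar x,\quad \nabla f(x)=O(1),\quad \|\lambda\|\le R,\quad\|\nabla^2f(x)\|\le R,\quad \alpha R^2\to0,\quad s\to0.$$

The constraints are fixed, but $f$ and $R$ may vary along the family. We write $\bar A=A(\bar x)$, with columns $\bar a_j$, and

$$J=\{j:g_j(\bar x)=0\},\qquad N=\ker\bar A_J^T,\qquad \Gamma=E+R\|h\|+\alpha R\|r\|.$$

A subscript $J$ selects the corresponding components or columns.

**Lemma 3.1.** Along a false family, the following statements eventually hold.

(a) $u\neq0$, $G=(1+o(1))E$, and $r=o(\|u\|)$. Moreover, $E$, $h$, and $\Gamma$ tend to zero.

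(b) For $j\notin J$, we have $\pi_j=0$ and $a_j^Tr=(4|g_j(\bar x)|+o(1))u_j$. In particular, $u_j$ and $\lambda_j$ are $O(\|r\|)$.

(c) The point $\bar x$ is feasible and not regular.

(d) If (6) holds along the family, then $\|h\|=O((\epsilon R)^{k/(2k-1)})$.

**Proof.** Both $r$ and $H$ are $O(R)$. Hence $\alpha H\to0$, $\mu_j=(1+o(1))\lambda_j$, and $d$ is bounded. If $u=0$, then $r=0$ by (3), and (2) gives $g=-d\le0$, $\lambda\ge0$, and $\lambda^Tg=0$. This would be a K–T point, so $u\ne0$.

By (5), $G=(1+o(1))E$. Therefore $\|r\|^2=O(s\|u\|^2)$ and $E=O(\alpha R^2)\to0$. Also, $R^2\|h\|^2=s\alpha R^2E\to0$ and $\alpha R\|r\|\to0$. This proves (a). Since $g\le h$, the point $\bar x$ is feasible.

For $j\notin J$, we have $d_j\to|g_j(\bar x)|>0$. Thus $\pi_j=0$ and $u_j=-\mu_j$, and (b) follows from (4).

By (a), (b), and (3), any cluster point of $u/\|u\|$ is supported on $J$ and lies in $\ker\bar A$. This proves (c).

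Finally, $h_j=\max(g_j,-\epsilon\mu_j/2)$, so $h-g_+=O(\epsilon R)$. By (3), $Ah=O(\epsilon R)$. Hence $Ag_+=O(\epsilon R)$, and (6) yields (d). □

**Lemma 3.2.** Suppose that $d_J=O(\Gamma)$ along a false family; this holds, in particular, if $x-\bar x=O(\Gamma)$. Then eventually $r\ne0$, and

$$R\Gamma=o(\|r\|).\tag{7}$$

If also $r/\|r\|\to y$, then $y\in N$, and any vectors $\xi\to y$ satisfy

$$\limsup\ \xi^TA_Ju_J/\|r\|\le-1.\tag{8}$$

**Proof.** The first remark follows from $d_J=h_J-g_J$. By Lemma 3.1(a),(b),

$$s\|u\|^2=4E/\alpha=O\Big(\|r\|^2+\sum_{j\in J}\lambda_j^2d_j\Big).\tag{9}$$

If $d_j>0$, then $|\lambda_j|\le\min(R,2\|u\|)$. Since $\Gamma=E+\alpha R(s\|u\|/2+\|r\|)$, we obtain

$$\sum_{j\in J}\lambda_j^2d_j=O\big(R^2E+\alpha R^2\|u\|(s\|u\|+\|r\|)\big)=o\big(s\|u\|^2+\|u\|\|r\|\big).$$

Moreover, $\|r\|^2=o(\|u\|\|r\|)$. Thus (9) implies $s\|u\|=o(\|r\|)$, and in particular $r\ne0$.

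It follows that $\Gamma=E+O(\alpha R\|r\|)$. Using (9) again, with $r=O(R)$, we have $E=O(\alpha R\|r\|+\alpha R^2\Gamma)$. Hence $\Gamma=O(\alpha R\|r\|)$, which gives (7).

By (4), $A_J^Tr=O(s\|u\|+R\Gamma)=o(\|r\|)$, so $y\in N$. Multiplying (3) by $\xi^T/\|r\|$ and using Lemma 3.1(b), we find

$$\frac{\xi^TA_Ju_J}{\|r\|}\to-1-\sum_{j\notin J}\frac{(\bar a_j^Ty)^2}{4|g_j(\bar x)|}.\qquad\square$$

The next lemma is a weak form of the Puiseux theorem with parameters (Ref. 15). We include a proof.

**Lemma 3.3.** Let $F(v,t)$ be definable on $U\times(0,1)$, where $U$ is an open ball. There are an open ball $U'\subset U$ and $t_0>0$ such that $F$ is $C^1$ on $U'\times(0,t_0)$ and, for each fixed $v\in U'$,

$$\|\nabla_vF\|+|t\,\partial_tF|=O(|F|),\qquad t\downarrow0.$$

**Proof.** By (D3), we may assume that $F$ is $C^1$ and that $F$ and each $\partial F/\partial v_i$ have constant sign. The case $F=0$ is trivial. Otherwise, (D4) gives $F\sim c(v)t^{q(v)}$ and the estimate for $t\partial_tF$.

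Let $U_i$ be the definable set of those $v$ for which $|\partial_{v_i}F/F|\to\infty$. Suppose that it contains a segment parallel to the $i$th axis. For distinct $v,v'$ on this segment, Fatou's lemma gives $|\log(F(v',t)/F(v,t))|\to\infty$, so $q(v)\ne q(v')$. This is impossible, because $q$ takes rational values. Thus every $U_i$ is nowhere dense. Choose $U'$ disjoint from all of them. By (D4), the quotients $\partial_{v_i}F/F$ are then bounded as $t\downarrow0$. □

We can now prove the main result.

**Theorem 3.1.** Let $g$ be tame, let $X$ be a compact definable set (for instance, a closed ball), and let the rational number $k\ge1$ satisfy (6). There is a closed definable set $\Sigma\subset X\times R^n$ of dimension at most $n-1$, depending only on $g,X,k$, with the following properties.

(i) If $(x,p)\in\Sigma$, then $x$ is feasible and not regular.

(ii) Let $f$ be any $C^2$ function such that $(x,\nabla f(x))\notin\Sigma$ for all $x\in X$. There is $\delta>0$ such that, whenever

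$$R\ge1,\qquad \alpha R^2\le\delta,\qquad \epsilon R^{2k}\le\delta\alpha^{2k-1},\tag{10}$$

every stationary point of $V$ with $x\in X$ and $\|\lambda\|\le R$ is a K–T point of (P).

(iii) For every $C^2$ function $f$, the objective $f(x)+v^Tx$ satisfies the hypothesis of (ii) for all $v$ outside a closed set of Hausdorff dimension at most $n-1$.

**Proof.** Whether $(x,\lambda)$ is a false stationary point depends on $f$ only through $p=\nabla f(x)$ and $P=\nabla^2f(x)$. For $0<t<1$, let $\Sigma_t$ consist of the pairs $(x,p)\in X\times R^n$ for which $(x,\lambda)$ is a false stationary point for some $\lambda,P,\epsilon,\alpha,R$ satisfying

$$R\ge1,\quad\|\lambda\|\le R,\quad\|P\|\le R,\quad\alpha R^2\le t,\quad\epsilon R^{2k}\le t\alpha^{2k-1}.\tag{11}$$

These sets form a definable family and shrink as $t$ decreases. Define

$$\Sigma=\bigcap_{0<t<1}\operatorname{cl}\Sigma_t.$$

Since (11) implies $s\le t$, statement (i) follows from Lemma 3.1(c).

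In (ii), the graph of $\nabla f$ over $X$ is compact, so it misses some $\Sigma_t$. Let $R_0=\max(1,\max_X\|\nabla^2f\|)$ and $\delta=t/R_0^{2k}$. Then (10) implies (11) with $RR_0$ in place of $R$, which proves (ii).

The exceptional set in (iii) is the image of $\Sigma$ under the locally Lipschitz map $(x,p)\mapsto p-\nabla f(x)$. It is closed because $X$ is compact. Everything therefore reduces to proving that $\dim\Sigma\le n-1$.

For a symmetric matrix $B$, put

$$\Pi_B(x,p)=p-Bx,\qquad W_t=\Pi_B(\Sigma_t).$$

In Steps 1–3, we show that $\bigcap_tW_t$ has empty interior. Suppose that it contains an open ball $U$. By (D1), there are definable functions $x,\lambda,P,\epsilon,\alpha,R$ of $(v,t)\in U\times(0,1)$ that satisfy (11) and give false stationary points with $p=v+Bx$. By (D4), the limit $\bar x(v)=\lim_{t\downarrow0}x(v,t)$ exists. For each $v$, we thus have a false family. Set

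$$\phi(v,t)=\tfrac12x^TBx+v^Tx,\qquad\bar\phi(v)=\lim_{t\downarrow0}\phi(v,t).$$

After shrinking $U$, we may assume that $\bar x(v)$ is $C^1$ and that its active set $J$ is constant. We may also assume that the conclusion of Lemma 3.3 holds on $U$ for $\phi-\bar\phi$ and for the components of $x-\bar x$ and $g(x)$. All estimates below are for fixed $v$ and $t\downarrow0$. If $\partial$ denotes any of the operators $\partial/\partial v_i$ or $t\,\partial/\partial t$, then

$$D_vx\to D\bar x,\qquad \partial x=O(1),\qquad a_j^T\partial x=O(|g_j(x)|).\tag{12}$$

*Step 1: the estimate $x-\bar x=O(\Gamma)$.* From (2) and $g=h-d$,

$$\sum_j|w_jg_j|\le R\|h\|+2E+4\alpha\sum_j\lambda_j^2d_j=O(\Gamma).$$

By (3), $p=-Aw-2\alpha Hr$. Hence (12) gives $p^T\partial x=O(\Gamma)$, and so

$$t\,\partial_t\phi=O(\Gamma),\qquad\nabla_v\phi=x+O(\Gamma).$$

The function $\Gamma$ is positive and definable, and it tends to zero. Thus $\Gamma\sim ct^q$ with $q>0$, and integration in $t$ gives $\phi-\bar\phi=O(\Gamma)$. By Lemma 3.3, $\nabla_v\phi-\nabla\bar\phi=O(\Gamma)$. Consequently,

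$$x=\nabla\bar\phi(v)+O(\Gamma).$$

Letting $t\downarrow0$ identifies $\nabla\bar\phi$ with $\bar x$. This proves the estimate, and Lemma 3.2 applies.

*Step 2: the range of $D\bar x$ is $N$.* By Lemma 3.1(a),(d) and (11),

$$\|r\|^2=O\Big(\frac{\|h\|^2}{\alpha\epsilon}\Big)=O\Big(\big(\epsilon R^{2k}/\alpha^{2k-1}\big)^{1/(2k-1)}\Big)\to0.$$

Hence $\lambda_j\to0$ for $j\notin J$. Also, $(A-\bar A)\lambda=O(R\Gamma)\to0$ by Step 1 and (7). Therefore $v+B\bar x+\bar A_J\lambda_J\to0$, so $v+B\bar x$ lies in the range of $\bar A_J$.

This holds for every $v\in U$. Using (D1)–(D2) and shrinking $U$ again, we find a $C^1$ function $\nu(v)$ with

$$v+B\bar x+\bar A_J\nu=0,\qquad g_J(\bar x)=0.$$

Differentiation with respect to $v$ yields

$$I+\Big(B+\sum_{j\in J}\nu_j\nabla^2g_j(\bar x)\Big)D\bar x+\bar A_JD\nu=0,\qquad\bar A_J^TD\bar x=0.$$

The second identity places the range of $D\bar x$ in $N$. The first gives $\operatorname{rank}D\bar x\ge n-\operatorname{rank}\bar A_J=\dim N$. Hence the two spaces coincide.

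*Step 3: the contradiction.* Fix $v\in U$. By (D4) and Lemma 3.2, $r/\|r\|$ tends to some $y\in N$. By Step 2, $y=(D\bar x)\zeta$ for some $\zeta$. Put $\xi=(D_vx)\zeta$. By (12), $\xi\to y$ and

$$\xi^TA_Ju_J=O\Big(\sum_{j\in J}|u_jg_j|\Big)=O(E+R\|d_J\|)=O(R\Gamma)=o(\|r\|).$$

This contradicts (8). Thus $\bigcap_tW_t$ has empty interior.

*Step 4: passage to the closures.* The definable function

$$\tau(v)=\inf(\{t:v\in W_t\}\cup\{1\})$$

vanishes exactly on $\bigcap_tW_t$. By (D2), it is positive and continuous on a dense open set. Each point of that set has a neighborhood disjoint from some $W_t$, and so it does not belong to $\Pi_B(\Sigma)$. Hence $\Pi_B(\Sigma)$ has empty interior for every symmetric $B$.

*Step 5: the dimension.* Suppose that $\dim\Sigma\ge n$. Then $\Sigma$ contains a $C^1$ manifold of dimension $n$. Let $Y$ be one of its tangent spaces, and choose a symmetric $B$ that maximizes the rank of $\Pi_B$ on $Y$.

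If this rank is less than $n$, then $Y$ contains a vector $(x_0,Bx_0)$ with $x_0\ne0$. Choose $b\notin\Pi_B(Y)$ and a symmetric $B'$ with $B'x_0=b$. Let $e_i\in Y$ be vectors whose images form a basis of $\Pi_B(Y)$. For small $\theta\ne0$, the vectors $\Pi_{B+\theta B'}e_i$ and $\Pi_{B+\theta B'}(x_0,Bx_0)=-\theta b$ are independent, contrary to maximality.

Thus $\Pi_B$ is invertible on $Y$. By the inverse function theorem, $\Pi_B(\Sigma)$ has an interior point, contrary to Step 4. □

For convex problems with a K–T point, no objective needs to be excluded. The next theorem covers, among others, all solvable linear and convex quadratic programs, however degenerate.

**Theorem 3.2.** Let $f,g_1,\dots,g_m$ be convex and tame, and suppose that (P) has a K–T point. For every compact $X\times T$, there is $\delta>0$ such that, if $\alpha\le\delta$ and $\epsilon\le\delta\alpha$, every stationary point of $V$ in $X\times T$ is a K–T point.

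**Proof.** We may take $X$ and $T$ to be closed balls. If the statement fails, (D1) and (D4) give a definable false family, indexed by $t\downarrow0$, with $f$ and $R$ fixed. Write $s\sim ct^q$ and $E\sim c't^{q'}$, where $q,q'>0$.

Let $\phi(t)$ be the value of $V$ along the family. By (1), (2), and Lemma 3.1(a),

$$\phi=f+\lambda^Th+E+G=f+w^Th+o(E),\qquad\phi\to f(\bar x).$$

We have $\epsilon\,\partial_\epsilon V=-E$ and $\alpha\,\partial_\alpha V=G$. By stationarity,

$$t\phi'=-E\,t\epsilon'/\epsilon+G\,t\alpha'/\alpha=-(q+o(1))E.$$

Integration gives

$$f(x)+w^Th-f(\bar x)=-(q/q'+o(1))E.\tag{13}$$

We show that convexity is incompatible with (13).

By (2) and (3), $\nabla_xL(x,\pi)\to0$ and $\pi^Tg=\mu^Th+2E\to0$. For any feasible $z$,

$$f(z)\ge L(z,\pi)\ge L(x,\pi)+\nabla_xL(x,\pi)^T(z-x)\to f(\bar x).$$

Thus $\bar x$ solves (P). All solutions of a convex program have the same multipliers, so the multiplier set of $\bar x$ is a nonempty polyhedron. Let $\nu=\nu(t)$ be its point nearest to $w$.

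For $j\notin J$, we have $w_j\le0$. Whenever $w_j<0$, (2) gives $|w_j|\le4\alpha\lambda_j^2\le|\lambda_j|/2$. In that case $|u_j|\ge|\lambda_j|/2$, and so $w_j=O(\alpha\|u\|)$. Hoffman's bound (Ref. 16) states that the distance to the solution set of a fixed consistent linear system is at most a constant times the residual. It gives

$$\|w-\nu\|=O(\|\nabla_xL(\bar x,w)\|+\alpha\|u\|).$$

Furthermore,

$$\nabla_xL(\bar x,w)=\bar A(w-\nu)=\nabla_xL(x,w)-\nabla_xL(x,\nu)+o(\|w-\nu\|),$$

and $\nabla_xL(x,w)=O(\alpha\|u\|)$ by (3). Hence

$$\|w-\nu\|=O(\|\nabla_xL(x,\nu)\|+\alpha\|u\|).\tag{14}$$

The function $L(\cdot,\nu)$ attains its minimum $f(\bar x)$ at $\bar x$. Put $\Delta=L(x,\nu)-f(\bar x)\ge0$. On the unit ball about $\bar x$, its Hessian is bounded by a number $K\ge1$ with $K=O(1+\|u\|)$. A gradient step from $x$ with stepsize $1/K$ has length at most $\|x-\bar x\|$, so it eventually stays in this ball. It follows that $\|\nabla_xL(x,\nu)\|^2\le2K\Delta$.

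Since $K\epsilon=O(\epsilon+\|h\|)\to0$, (14) yields, for a constant $C$,

$$|(w-\nu)^Th|\le C\big(\sqrt{K\Delta\epsilon E}+\alpha E\big)\le\Delta+o(E).$$

Consequently,

$$f(x)+w^Th-f(\bar x)=\Delta+\nu^Td+(w-\nu)^Th\ge-o(E),$$

which contradicts (13). □

The first two lemmas also give conditions that can be checked on a particular problem and do not require tameness. The limiting argument below is the one customary in the theory of noncritical multipliers; compare Ref. 10.

**Theorem 3.3.** Let $f,g$ be $C^2$, and let $X\times T$ be compact. At each feasible $\bar x\in X$ that is not regular, assume a local error bound. Assume also that each K–T multiplier $\nu$ of such a point satisfies one of the following conditions, where $\bar H=\nabla^2_{xx}L(\bar x,\nu)$:

(a) $y^T\bar Hy>0$ for every $y\ne0$ such that $\bar a_j^Ty\le0$ and $\nu_j\bar a_j^Ty=0$ for all $j\in J$;

(b) some multiplier $\nu^0$ of $\bar x$ is strictly complementary, and either $g_J$ is affine or the quadratic form $\bar H$ is nondegenerate on $N$.

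Then the conclusion of Theorem 3.2 holds on $X\times T$.

**Proof.** Otherwise, there is a false sequence with $f$ and $R$ fixed. By Lemma 3.1(c), its limit $\bar x$ is feasible and not regular. By Lemma 3.1(d) with $k=1$, $u$ is bounded. Along a subsequence, $w$ and $\pi$ have a common limit $\nu$, which is a multiplier of $\bar x$ by (2) and (3). We pass to further subsequences as needed.

Suppose first that (b) holds with $g_J$ affine. Then $(\nu^0-\nu)^Tg\equiv0$, and eventually $\nu^Td=0$. Thus $(\nu^0)^Td=(\nu^0-\nu)^Th$, so $d_J=O(\Gamma)$. Taking $\xi=y$ in Lemma 3.2 gives $\xi^TA_J=0$, contrary to (8).

In the remaining cases, we claim that $\rho=\|x-\bar x\|=O(\Gamma)$. If not, we may assume that $\Gamma=o(\rho)$ and $(x-\bar x)/\rho\to z\ne0$. For $j\in J$,

$$\bar a_j^Tz=-\lim d_j/\rho\le0.$$

When this inequality is strict, eventually $\pi_j=0$, so $w_j\le0=\nu_j$. For $j\notin J$, we have $w_j=-4\alpha\lambda_j^2=O(E)=o(\rho)$. Expanding (3) gives

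$$\bar Hz+\bar A_J(w-\nu)_J/\rho\to0.$$

Multiplication by $z^T$ shows that $z^T\bar Hz\le0$, which excludes (a). Under (b), the identity $(\nu^0)^T\bar A^Tz=\nu^T\bar A^Tz=0$ gives $z\in N$. Since $\bar Hz\in N^\perp$, this contradicts nondegeneracy. The claim follows.

Now apply Lemma 3.2 with $\xi=y$. As $u$ is bounded,

$$y^TA_Ju_J=y^T(A_J-\bar A_J)u_J=O(\Gamma)=o(\|r\|),$$

contrary to (8). □

When all feasible points of $X$ are regular, the additional assumptions of Theorem 3.3 are vacuous, and we recover the theorem of Ref. 1. In the setting of Theorem 3.1, (10) tells us how to select the parameters. One fixes the multiplier range $R$, takes $\alpha$ small compared with $R^{-2}$, and then takes $\epsilon$ small compared with $\alpha^{2k-1}R^{-2k}$. The proof does not provide a numerical value of $\delta$.

## 4. Local Minima

The local results of Ref. 1 also have counterparts without regularity. In this section, $f$ and $g$ are only assumed to be $C^2$. The first proof adapts the classical second-order argument (Ref. 4).

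**Theorem 4.1.** Let $(\bar x,\bar\lambda)$ be a strictly complementary K–T point, and let $\bar H=\nabla^2_{xx}L(\bar x,\bar\lambda)$ be positive definite on $N$. If $\alpha$ and $\epsilon/\alpha$ are small enough, then $(\bar x,\bar\lambda)$ is a local minimum of $V$, not necessarily strict.

**Proof.** Let $Z=\{\eta:\bar A\eta=0,\ \eta_j=0\text{ for }j\notin J\}$. Write $x=\bar x+y$ and $\lambda=\bar\lambda+\eta^0+\eta$, with $\eta^0\in Z$ and $\eta\perp Z$. Near $(\bar x,\bar\lambda)$, we have $d_j>0$ exactly when $j\notin J$. Also,

$$g^T\eta^0=O(\|\eta^0\|\|y\|^2),\qquad A\eta^0=O(\|\eta^0\|\|y\|).$$

Hence $V-f(\bar x)=Q+o(\|y\|^2+\|\eta\|^2)$, where

$$Q=\tfrac12y^T\bar Hy+\eta_J^T\bar A_J^Ty+\frac{\|\bar A_J^Ty\|^2}{\epsilon}+\alpha\|\bar Hy+\bar A\eta\|^2+\sum_{j\notin J}\Big(4\alpha|g_j(\bar x)|-\frac\epsilon4\Big)\eta_j^2 .$$

By the hypothesis on $\bar H$ and the definition of $Z$, there is $c>0$ such that, for small $\epsilon$,

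$$\tfrac12y^T\bar Hy+\frac{\|\bar A_J^Ty\|^2}{2\epsilon}\ge c\|y\|^2,\qquad\tfrac12\|\bar A\eta\|^2+4\sum_{j\notin J}|g_j(\bar x)|\eta_j^2\ge c\|\eta\|^2.$$

Completing squares gives

$$Q\ge(c-\alpha\|\bar H\|^2)\|y\|^2+(c\alpha-\epsilon/2)\|\eta\|^2,$$

and the result follows. □

The converse needs neither strict complementarity nor second-order sufficiency.

**Theorem 4.2.** Let $\epsilon,\alpha>0$, and let the K–T point $(\bar x,\bar\lambda)$ be a local minimum of $V$. If $I+2\alpha H$ is positive definite at this point, then $\bar x$ is a local solution of (P).

**Proof.** Choose closed balls $U$ about $\bar x$ and $S$ about $\bar\lambda$ such that $I+2\alpha H$ is positive definite on $U\times S$. Suppose that there are feasible points $x'\to\bar x$ with $f(x')<f(\bar x)$. For $\lambda\in S$, put

$$\psi(\lambda)=f(\bar x)-\min_{z\in U}\{L(z,\lambda)+\|z-x'\|^2/(4\alpha)\}.$$

By strict convexity, the minimizer $z$ is unique. It is continuous in $(x',\lambda)$, it equals $\bar x$ at $(\bar x,\bar\lambda)$, and $\nabla\psi=-g(z)$. For $\lambda\ge0$, comparison with $z=x'$ gives $\psi(\lambda)>0$. Moreover, $\psi(\bar\lambda)\to0$ as $x'\to\bar x$.

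Let $\lambda$ minimize $\sqrt{\psi(\lambda)}+\|\lambda-\bar\lambda\|^2/2$ over the nonnegative vectors in $S$. Then $(z,\lambda)\to(\bar x,\bar\lambda)$, so this pair is eventually interior to $U\times S$. The optimality conditions of the two minimizations give

$$z-x'=-2\alpha\nabla_xL(z,\lambda),\qquad g(z)+d'=2\sqrt{\psi(\lambda)}\,(\lambda-\bar\lambda),$$

for some $d'\ge0$ with $\lambda_jd'_j=0$ for all $j$. Using $d'$ as a trial vector in (1), we eventually obtain

$$V(z,\lambda,\epsilon,\alpha)\le f(\bar x)-\psi(\lambda)\big(1-4\|\lambda-\bar\lambda\|^2/\epsilon\big)<f(\bar x).$$

Since $V(\bar x,\bar\lambda,\epsilon,\alpha)=f(\bar x)$, this is a contradiction. □

Thus, under the hypotheses of Theorem 3.1(ii), 3.2, or 3.3, and with $\delta$ reduced if necessary, every local minimum of $V$ in the region considered yields a local solution of (P).

## 5. Examples

The following examples show why the restrictions of Section 3 are present. In each of them, $X$ is the closed unit ball.

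**Example 5.1 (Relation between the Parameters).** Let $n=m=1$ and $f(x)=vx$, with $v<0$. By (3)–(4), a point $(x,0)$ with $g(x)>0$ is stationary exactly when

$$g'(x)/g(x)=1/(2\alpha|v|),\qquad\epsilon=g(x)^2/(\alpha v^2).\tag{15}$$

Take $g(x)=x^k$, with $k$ a positive integer, so that (6) holds with this $k$. There is a false stationary point at

$$x=2k\alpha|v|,\qquad\epsilon=(2k)^{2k}|v|^{2k-2}\alpha^{2k-1}.$$

This happens for every $v<0$. Hence the exponent $2k-1$ in (10) cannot be lowered, and the rule $\epsilon/\alpha\to0$ is insufficient when $k\ge2$. The case $k=2$ also shows that Theorem 3.2 needs the existence of a K–T point.

**Example 5.2 (Tameness).** Keep $f$, and let

$$g(x)=e^{-1/x}(2+\sin x^{-2})\quad(x>0),\qquad g(x)=0\quad(x\le0).$$

This function is $C^\infty$, and $g'/g$ takes every real value at arbitrarily small $x>0$. By (15), for every $v<0$ and every $\alpha>0$, there are false stationary points tending to $(0,0)$ along a sequence $\epsilon\to0$. Thus smoothness cannot replace tameness in Theorem 3.1.

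**Example 5.3 (Exceptional Objectives and Multiplier Range).** Let $n=1$, $g_1=g_2=x$, and $f=vx-x^2/2$, with $v\ge0$. Put $\sigma=\lambda_1+\lambda_2$ and $\beta=4\alpha\|\lambda\|^2$. In the region $d_1,d_2>0$, the definition of $r$ and the stationarity equations read

$$\sigma=r+x-v,\qquad\beta=v-x-2\alpha r,$$

$$r=4\lambda_jx+(s/4)(\lambda_j+12\alpha\lambda_j^2+32\alpha^2\lambda_j^3),\qquad j=1,2.$$

For $\lambda_1\ne\lambda_2$, the last two equations are equivalent to

$$x=-\frac s{16}(1+12\alpha\sigma+16\alpha^2\sigma^2+4\alpha\beta),\qquad r=\frac s8(\beta-4\alpha\sigma^2)(3+8\alpha\sigma).$$

Substitute the expressions for $\sigma$ and $\beta$. The implicit function theorem then gives a solution $(x,r)$ for all small $\alpha,s>0$, with $x\sim-s/16$ and $r=O(s)$. If $v>0$, then $\beta\to v$ and $\sigma\to-v$. If $v=0$, then $\beta\sim s/16$ and $\sigma=O(s)$.

In both cases $\beta>2\alpha\sigma^2$, so $\sigma$ and $\beta$ come from distinct real $\lambda_1,\lambda_2$. Also, $\epsilon\mu_j=O(s\sqrt\alpha)$, so indeed $d_j>0$. These stationary points are false, since $x<0$ and $\lambda\ne0$.

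For $v>0$, we have $\alpha\|\lambda\|^2\to v/4$, however small $\epsilon$ is taken. The exponent 2 in the condition $\alpha R^2\le\delta$ therefore cannot be lowered. We make no such claim for the factor $R^{2k}$ in (10).

For $v=0$ and any fixed small $\alpha$, the false points tend to $(0,0)$ as $\epsilon\to0$. Exceptional objectives thus occur even for linear constraints satisfying Slater's condition. In $R^n$, take $g_1=g_2=x_1$ and $f=v^Tx-\|x\|^2/2$, and set $x_i=v_i$ for $i\ge2$. Every $v$ with $v_1=0$ and $\|v\|<1$ is then exceptional, so the dimension $n-1$ in Theorem 3.1 is attained.
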